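\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Hessian-based sparse quadrature without square integrability:\\ sharp rates and nonlinear Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

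\begin{document}
\maketitle

\begin{abstract}
We analyze Hessian-based sparse Gauss--Hermite quadrature for Bayesian inverse problems whose Gaussian prior has covariance $\cA^{-\alpha}$ on a $d$-dimensional domain. Chen, Villa and Ghattas proved every rate $s<\alpha/d-1$ in the number of indices, provided that the $k$-th derivatives of the integrand are $O(\sqrt{k!})$ in $L^2$. For a bounded nonlinear forward map and informative data, however, the integrand is not in $L^2$. We show that derivative bounds in $L^1$ suffice, and that they give every rate $s<2\alpha/d-1$ in the number of points. The power of $k!$ may be any number below $\alpha/d$ for derivatives in the eigendirections, and any number below $\alpha/d+1/2$ for operator norms. The rate is optimal, and above either threshold no deterministic algorithm reduces the worst-case error at all. As a consequence, we obtain the same rates for expectations under the exact posterior of a class of nonlinear problems, at every fixed noise level.
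\end{abstract}

\section{Introduction}

The solution of a Bayesian inverse problem for a partial differential equation (PDE) is a probability measure on a function space \cite{Stuart}, and predictions are integrals of a quantity of interest against this measure. The integrals have infinitely many variables, and each value of the integrand costs a PDE solve. Informative data add a further difficulty, because they move the posterior away from the region where a rule designed for the prior places its points.

Chen, Villa and Ghattas \cite{CVG}, following \cite{SS}, address these difficulties by building a sparse Gauss--Hermite grid for the Gaussian approximation $\mu_1$ of the posterior at the maximum a posteriori (MAP) point. Their main theorem assumes that all $k$-th derivatives of the integrand in the eigendirections of $\mu_1$ have $L^2(\mu_1)$ norm $O(\sqrt{k!})$. It gives the error $O(N^{-s})$ with $N$ indices for every $s<\alpha/d-1$, and half of this rate in the number of points. The proof uses the weighted summability of Hermite coefficients from \cite{BCDM,Chen}. The hypothesis is left unverified for nonlinear problems.

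Hermite expansions have since given better rates. By exploiting symmetry, as in \cite{ZS}, D\~ung \cite{Dung21} obtained a rate in the number of points which, under the hypothesis of \cite{CVG}, amounts to $s<2\alpha/d-3/2$. Holomorphic integrands are treated in \cite{DNSZ,MSZ}, and \cite{DNSZ} includes posterior densities in the prior parametrization. Least squares methods recover a further $1/2$ in approximation rates by giving up sparse grids \cite{BD,Dung25}. For square integrable integrands the exponent $2\alpha/d-1$ is therefore the expected one. It is also the rate of dimension truncation \cite{GK}, and the analogue of the rate in \cite{ZS} for uniform variables. For Gevrey integrands on unbounded domains, randomized lattice rules give rates up to one under pointwise derivative bounds \cite{GK,DLC}.

There is a basic obstacle to applying the Hermite theory to nonlinear problems. The Hessian-based integrand contains the density $w$ of the posterior with respect to $\mu_1$, and $\mu_1$ has lighter tails than the posterior. If the misfit is bounded and its prior-preconditioned Hessian has an eigenvalue $\eta>0$, then $w\notin L^p(\mu_1)$ for $p\ge 1+1/\eta$. So the hypothesis of \cite{CVG} fails at $k=0$ as soon as $\eta\ge1$, and only $p=1$ is available at all noise levels. Related tail effects in finite dimensions are studied in \cite{SSW,HWW}.

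In this paper we develop the convergence theory in $L^1$. Theorem \ref{thm:main} replaces $L^2$ by $L^1$ and $\sqrt{k!}$ by $R^k(k!)^\sigma$, with any $R$ and any $\sigma<\alpha/d$. It shows that the worst-case error with $N$ points is
\[
N^{-(2\alpha/d-1)}\exp\big(\Theta((\log N)^{\theta})\big),\qquad \theta=\frac{\alpha}{2\alpha-\sigma d}<1,
\]
both for the sparse quadrature and for the best deterministic algorithm. For $\sigma>\alpha/d$ no such algorithm improves on the answer zero. If the derivatives are measured in operator norm, the same statements hold with an extra factor $\sqrt{k!}$ allowed, so that analytic growth $R^kk!$ is covered for every $\alpha>d/2$. Theorem \ref{thm:nonlinear} then gives every rate $s<2\alpha/d-1$ for the exact posterior of nonlinear problems. It uses index sets that contain no parameters, and it needs neither a positive semi-definite misfit Hessian nor a posterior close to $\mu_1$.

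Our proofs replace Hermite expansions by Peano kernels that are dominated by the Gaussian density. Weighted $L^1$ estimates for Gaussian rules in a fixed dimension are due to \cite{DVM,Dung23}. Our index sets use product and order dependent weights, for which conditions like $\sigma<\alpha/d$ are known to be sufficient in other settings \cite{DG,KNPSW}. The first lower bound adapts the classical sum-of-squares argument for cubature \cite{Stroud}. To avoid assumptions on the posterior eigenfunctions we mix them randomly within dyadic blocks. This borrows from the study of random eigenbases \cite{BL}, and from the observation that the Karhunen--Lo\`eve expansion need not be the best one \cite{BCM}.

Section \ref{sec:bayes} fixes the setting, and Section \ref{sec:hess} studies the Hessian-based parametrization and its weight. Section \ref{sec:quad} contains the convergence analysis. Section \ref{sec:models} treats model problems, and Section \ref{sec:concl} lists what remains open. The lower bounds are proved in Appendix \ref{app}.

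\section{Bayesian Inversion with a Gaussian Prior}\label{sec:bayes}

\subsection{The prior, the posterior and the MAP point}

Let $X$ be a real separable Hilbert space of functions on $D\subset\bbR^d$. The prior is $\mu_0=\cN(m_0,\cC_0)$, where
\[
\cC_0=\cA^{-\alpha},\qquad a:=\alpha/d>1/2 .
\]
Its Cameron--Martin space is $E=\cC_0^{1/2}X$. Let $Y$ be a separable Banach space, continuously embedded in $X$, with $m_0\in Y$ and $\mu_0(Y)=1$. Given a forward map $\cG$ on $Y$, finite-dimensional data $y$ and a noise covariance $\Sigma$, the posterior is
\[
d\mu^y\propto e^{-\Phi}\,d\mu_0,\qquad \Phi(m)=\tfrac12\,(y-\cG(m))^\top\Sigma^{-1}(y-\cG(m)).
\]
Let $m_1\in m_0+E$ be a MAP point, that is, a local minimizer of $\Phi(m)+\frac12\|m-m_0\|_E^2$. Then
\begin{equation}\label{eq:crit}
D\Phi(m_1)v=\langle m_0-m_1,v\rangle_E,\qquad v\in E .
\end{equation}
Put $H=D^2\Phi(m_1)$, and define $\tilde H$ on $X$ by $\langle \tilde Hx,x'\rangle=H(\cC_0^{1/2}x,\cC_0^{1/2}x')$.

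\begin{assumption}\label{as:prior}
\ \\
{\rm A.1} $\cA$ is self-adjoint and positive definite. It has an orthonormal basis of eigenvectors, and its $j$-th eigenvalue lies between two positive multiples of $j^{2/d}$.\\
{\rm A.2} $\tilde H$ is bounded, and $I+\tilde H\ge cI$ for some $c>0$.
\end{assumption}

\subsection{Regularity of the likelihood}

We write $\|D^kF(m)\|_Y$ for the norm of the $k$-th Fr\'echet derivative as a multilinear form on $Y$. The next assumption is needed only for expectations of a quantity of interest $Q$ under $\mu^y$. It does not involve the MAP point.

\begin{assumption}\label{as:like}
\ \\
{\rm B.1} For every $t>d/2$, the measure $\cN(0,\cA^{-t})$ is concentrated on $Y$.\\
{\rm B.2} $\Phi,Q\in C^\infty(Y)$, and there are $\varsigma\ge1$ and $C$ such that $F=e^{-\Phi}$ and $F=Qe^{-\Phi}$ satisfy
\[
\big\|\,\|D^kF\|_Y\big\|_{L^2(\mu_0)}\le C^{k+1}(k!)^\varsigma,\qquad k\ge0 .
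\]
\end{assumption}

Condition B.1 always holds for $Y=X$. We use the following standard facts \cite{Bog} on a centered Gaussian measure concentrated on $Y$. All exponential moments of $\|\cdot\|_Y$ are finite (Fernique's theorem). The Cameron--Martin space embeds compactly in $Y$. For any orthonormal basis $(e_j)$ of that space, the series $\sum_j\xi_je_j$ converges in $Y$, almost surely and in mean square, and has the given law. Here and below the $\xi_j$ are independent standard Gaussian variables.

\section{The Hessian-based Parametrization and its Weight}\label{sec:hess}

The Gaussian approximation of the posterior is $\mu_1=\cN(m_1,\cC_1)$, with $\cC_1=\cC_0^{1/2}(I+\tilde H)^{-1}\cC_0^{1/2}$. Let $(\lambda_j,\psi_j)_{j\ge1}$ be the eigenpairs of $\cC_1$, with $\lambda_j$ nonincreasing and $(\psi_j)$ orthonormal. By A.2 we have $c\,\cC_0\le\cC_1\le C\cC_0$. The min-max principle then gives constants $b_\pm>0$ such that
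\begin{equation}\label{eq:eig}
b_-j^{-a}\le\sqrt{\lambda_j}\le b_+j^{-a}.
\end{equation}
The parametrization of \cite{CVG} is
\begin{equation}\label{eq:KL}
m(\xi)=m_1+\sum_{j\ge1}\xi_j\sqrt{\lambda_j}\,\psi_j .
\end{equation}

\subsection{The weight}

With $h=m-m_1$, define
\[
T(m)=\exp\big(D\Phi(m_1)h+\tfrac12H(h,h)\big),\qquad w(m)=e^{\Phi(m_1)-\Phi(m)}\,T(m).
\]
By \eqref{eq:crit}, $w$ is the function written $\exp(-\mathcal J_1)$ in \cite{CVG}.

\begin{lemma}\label{lem:weight}
Under Assumptions \ref{as:prior} and \ref{as:like} the following hold.
\begin{enumerate}
\item[(a)] The measures $\mu_0$ and $\mu_1$ are equivalent, and $d\mu_0=cT\,d\mu_1$ with a constant $c>0$. Hence $\bbE^{\mu^y}[Q]=\bbE^{\mu_1}[Qw]/\bbE^{\mu_1}[w]$.
\item[(b)] For $f=w$ and $f=Qw$ we have $\int\|D^kf\|_Y\,d\mu_1\le C^{k+1}(k!)^\varsigma$ for all $k\ge0$.
\item[(c)] If $\Phi$ is bounded and $\tilde H$ has an eigenvalue $\eta>0$, then $w\notin L^p(\mu_1)$ for $p\ge1+1/\eta$.
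\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $E$ embeds compactly in $Y$, it has an orthonormal basis with $H(e_i,e_j)=\eta_j\delta_{ij}$, where the $\eta_j>-1$ are the eigenvalues of $\tilde H$. Choose $s_j=\pm1$ with $s_j\eta_j=|\eta_j|$. Then
\[
\sum_{j\le n}|\eta_j|=\bbE\,H\Big(\sum_{j\le n}s_j\xi_je_j,\sum_{j\le n}\xi_je_j\Big)\le\|H\|_Y\,\bbE\Big\|\sum_{j\le n}\xi_je_j\Big\|_Y^2 ,
\]
so $(\eta_j)$ is summable. By \eqref{eq:crit}, the numbers $z_j=D\Phi(m_1)e_j$ are the coordinates of $m_0-m_1$ in $E$, so they are square summable.

The map $\zeta\mapsto m_1+\sum_j\zeta_je_j$ carries $\bigotimes_j\cN(z_j,1)$ to $\mu_0$ and $\bigotimes_j\cN(0,(1+\eta_j)^{-1})$ to $\mu_1$. By Kakutani's theorem the two product measures are equivalent, and the density of the first with respect to the second is the almost sure limit of
\[
\prod_{j\le n}(1+\eta_j)^{-1/2}e^{-z_j^2/2}\,e^{z_j\zeta_j+\eta_j\zeta_j^2/2}=c_n\,T\Big(m_1+\sum_{j\le n}\zeta_je_j\Big).
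\]
Here $c_n\to c>0$, the series converges almost surely in $Y$, and $T$ is continuous. This proves (a).

(b) The exponent of $T$ is a quadratic polynomial. Let $v_1,\dots,v_l$ be unit vectors of $Y$. Adding $\sum_it_iv_i$ to $m$, with complex $|t_i|\le1/l$, changes the exponent by at most $C(1+\|h\|_Y)$. Cauchy's formula and $l^l\le e^ll!$ give
\[
\|D^lT(m)\|_Y\le e^l\,l!\;e^{C(1+\|h\|_Y)}\,T(m).
\]
Let $F$ be as in B.2. By the Leibniz rule and (a),
\[
\int\|D^k(FT)\|_Y\,d\mu_1\le c^{-1}\sum_{l=0}^k\binom kl e^l\,l!\int\|D^{k-l}F\|_Y\,e^{C(1+\|h\|_Y)}\,d\mu_0 .
\]
Now use the Cauchy--Schwarz inequality, Fernique's theorem and $l!\,((k-l)!)^\varsigma\le(k!)^\varsigma$.

(c) We have $w\ge cT$. Under $\mu_1$, the function $T$ is the product of $e^{z\zeta+\eta\zeta^2/2}$, where $\zeta\sim\cN(0,(1+\eta)^{-1})$, and an independent positive factor. The $p$-th moment of the first factor is infinite when $p\eta\ge1+\eta$.
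\end{proof}

\subsection{Mixing the eigenfunctions}

The eigenfunctions $\psi_j$ need not be bounded in $Y$. An orthogonal change of variables removes this problem. For $l\ge0$ let $S_l=\{2^l,\dots,2^{l+1}-1\}$, and let $(o_{ij})_{i,j\in S_l}$ be a Hadamard matrix, so that its entries are $\pm1$ and its rows are orthogonal. Draw independent uniform signs $\epsilon_i$ once, and put
\begin{equation}\label{eq:mixed}
m(\xi)=m_1+\sum_{j\ge1}\xi_j\tilde\psi_j,\qquad \tilde\psi_j=2^{-l/2}\sum_{i\in S_l}o_{ij}\epsilon_i\sqrt{\lambda_i}\,\psi_i\quad(j\in S_l).
\end{equation}
The $\tilde\psi_j$ form an orthonormal basis of the Cameron--Martin space of $\mu_1$. So \eqref{eq:mixed} has law $\mu_1$ for every choice of the signs.

\begin{lemma}\label{lem:mix}
Let Assumption \ref{as:prior} and {\rm B.1} hold. For almost every choice of the signs, $\|\tilde\psi_j\|_Y=O(j^{-\bar a})$ for all $\bar a<a$.
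\end{lemma}

\begin{proof}
Let $1/2<t<a$ and $Z=\sum_{i\in S_l}\xi_i\sqrt{\lambda_i}\psi_i$. Powers with exponent in $(0,1)$ are operator monotone. Hence the covariance of $Z$ is at most
\[
\lambda_{2^l}^{1-t/a}\,\cC_1^{t/a}\le\kappa^2\cA^{-td},\qquad\kappa=C2^{-l(a-t)}.
\]
There is thus an independent centered Gaussian vector $Z'$ in $X$ such that $Z+Z'$ and $Z-Z'$ both have law $\cN(0,\kappa^2\cA^{-td})$. Since $Z$ is their average, B.1 gives $(\bbE\|Z\|_Y^q)^{1/q}\le C_{t,q}2^{-l(a-t)}$ for every $q\ge1$.

For fixed $j$, the variables $o_{ij}\epsilon_i|\xi_i|$ are independent standard Gaussians. Averaging over the $|\xi_i|$ and applying Jensen's inequality, we get
\[
(\bbE\|\tilde\psi_j\|_Y^q)^{1/q}\le\sqrt{\pi/2}\;2^{-l/2}(\bbE\|Z\|_Y^q)^{1/q}\le C'_{t,q}\,j^{t-1/2-a}.
\]
Given $\bar a<a$, take $t-1/2<a-\bar a$ and then $q$ large. The series $\sum_jj^{\bar aq}\|\tilde\psi_j\|_Y^q$ has finite expectation, so it converges almost surely. Finally let $\bar a$ increase to $a$ along a sequence.
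\end{proof}

\section{Sparse Quadrature under $L^1$ Bounds}\label{sec:quad}

In this section we define the quadrature, bound its error for a general parametric integrand, and deduce the two convergence theorems. In Sections \ref{sec:def} and \ref{sec:diff}, $a$ may be any number larger than $1/2$.

\subsection{The quadrature and its index sets}\label{sec:def}

Let $U_\infty$ denote integration against $\cN(0,1)$. Let $U_n$ be the $n$-point Gauss--Hermite rule, and put $U_0=0$. In particular $U_1f=f(0)$. For a finitely supported multi-index $\nu$ and a finite admissible (downward closed) set $\Lambda$, put
\[
\triangle_\nu=\bigotimes_{j\ge1}(U_{\nu_j+1}-U_{\nu_j}),\qquad\cQ_\Lambda=\sum_{\nu\in\Lambda}\triangle_\nu,\qquad\operatorname{cost}(\Lambda)=\sum_{\nu\in\Lambda}\prod_j(\nu_j+1).
\]
The cost bounds both the number of indices and the number of points of $\cQ_\Lambda$. For a positive sequence $\Gamma=(\Gamma_k)_{k\ge0}$, define
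\[
\pi_\Gamma(\nu)=\frac1{\Gamma_{|\supp\nu|}}\prod_{j\in\supp\nu}j\,\nu_j^4 .
\]
For $\tau\ge0$ let $\Lambda(\tau)$ be the smallest admissible set containing $\{\nu:\pi_\Gamma(\nu)\le\tau\}$. These sets are nested, and $\Lambda(0)$ is empty. We let $\Lambda_N^\Gamma$ be the largest of them with cost at most $N$. For the choice
\[
\Gamma_k^*=k!/(\log(k+2))^k
\]
we write $\Lambda_N^*$. The sets $\Lambda_N^*$ do not depend on any parameter of the problem.

\begin{lemma}\label{lem:sym}
For $t>1$, $x>0$ and $k\ge0$,
\[
\prod_{j\ge1}\big(1+(x/j)^t\big)\le\exp\Big(\frac{t^2x}{t-1}\Big),\qquad
\sum_{u\subset\bbN,\,|u|=k}\ \prod_{j\in u}j^{-t}\le\Big[\frac1{k!}\Big(\frac{et}{t-1}\Big)^k\Big]^t .
\]
\end{lemma}

\begin{proof}
The logarithm of the product is at most $x\int_0^\infty\log(1+z^{-t})\,dz$. Splitting at $z=1$ bounds the integral by $1+t+1/(t-1)=t^2/(t-1)$. The sum is at most $x^{-tk}$ times the product. For $k\ge1$ take $x=k(t-1)/t$ and use $k^k\ge k!$.
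\end{proof}

\begin{lemma}\label{lem:tail}
Let $0<\eps\le\min\{1,2a-1\}$, and suppose that $G:=\sum_k\Gamma_k(28/\eps)^k/k!$ is finite. Then
\[
\sum_{\nu\notin\Lambda^\Gamma_N}\pi_\Gamma(\nu)^{-2a}\le N^{1-2a}(N^\eps G)^{2a},\qquad N\ge1 .
\]
\end{lemma}

\begin{proof}
Put $t=1+\eps$ and $n(\nu)=\prod_{j\in\supp\nu}3\nu_j^2$. The set of indices below $\nu$ has cost $\prod_j(\nu_j+1)(\nu_j+2)/2\le n(\nu)$. Since $3\sum_{i\ge1}i^{2-4t}\le5$ and $5et\le28$, Lemma \ref{lem:sym} gives
\[
\sum_\nu n(\nu)\pi_\Gamma(\nu)^{-t}\le\sum_k\big[\Gamma_k(28/\eps)^k/k!\big]^t\le G^t .
\]
Hence $\operatorname{cost}(\Lambda(\tau))\le(\tau G)^t$, and $\Lambda(\tau)\subset\Lambda_N^\Gamma$ for $\tau=N^{1/t}/G$. As $t\le2a$, the sum to be estimated is at most $\tau^{t-2a}G^t=N^{1-2a/t}G^{2a}$. Finally, $1/t\ge1-\eps$.
\end{proof}

\subsection{Bounds for the difference operators}\label{sec:diff}

Let $\cW_M$ be the set of $f\in C^\infty(\bbR^M)$ whose partial derivatives of all orders $k\ge0$ are integrable for the standard Gaussian measure.

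\begin{lemma}\label{lem:peano}
For $2\le r\le2n$ there is a function $K_{n,r}$ with $|K_{n,r}|\le5(2/n)^{(r-1)/2}$ such that
\begin{equation}\label{eq:peano}
U_nf=U_\infty f-U_\infty\big(K_{n,r}f^{(r)}\big),\qquad f\in\cW_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be the Gaussian density, and let $\omega$ be the signed measure $U_\infty-U_n$. It annihilates polynomials of degree less than $r$. Taylor's formula at $0$ therefore gives $\omega(f)=\int\kappa(t)f^{(r)}(t)\,dt$, where
\[
\kappa(t)=\int_{x>t}\frac{(x-t)^{r-1}}{(r-1)!}\,d\omega(x)=-\int_{x<t}\frac{(x-t)^{r-1}}{(r-1)!}\,d\omega(x).
\]
Even with absolute values, the first integral is $O(\rho(t))$ for $t\ge0$ and the second is $O(\rho(t))$ for $t\le0$. This justifies the use of Fubini's theorem. Moreover $\kappa$ is continuous. We set $K_{n,r}=\kappa/\rho$.

Taking $f(x)=e^{zx}$ gives $\int\kappa(t)e^{zt}dt=z^{-r}\hat\omega(z)$, where $\hat\omega(z)=\omega(e^{zx})$. The odd moments of $\omega$ vanish, and so do those of order less than $2n$. The Gauss rule has positive weights, and it underestimates the integral of a polynomial whose $2n$-th derivative is nonnegative. So $0\le\omega(x^{2l})\le(2l-1)!!$ for all $l$. It follows that $U_n(e^{tx})\le e^{t^2/2}$ for real $t$, and that for $z=t+is$,
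\[
|\hat\omega(z)|\le2e^{t^2/2},\qquad|\hat\omega(z)|\le\sum_{l\ge n}\frac{(|z|^2/2)^l}{l!}.
\]
Put $z_0=\sqrt{n/2}$. For $|z|\le z_0$ the last sum is at most $(|z|/z_0)^r\sum_{l\ge n}(e/4)^l\le3(|z|/z_0)^r$. Using the first bound for $|z|>z_0$, we obtain for all $z$
\[
|z^{-r}\hat\omega(z)|\le3e^{t^2/2}\max\{|s|,z_0\}^{-r}.
\]
Fourier inversion along the line $\operatorname{Re}z=t$ now yields
\[
|\kappa(t)|\le\frac{e^{-t^2}}{2\pi}\cdot3e^{t^2/2}\cdot4z_0^{1-r}\le5z_0^{1-r}\rho(t).\qedhere
\]
\end{proof}

Formula \eqref{eq:peano} can be used in several variables at once. Let $f\in\cW_M$. Almost every section in the first variable of every derivative of $f$ lies in $\cW_1$. The rule $U_n$, applied in the first variable, commutes with differentiation in the others. By \eqref{eq:peano} it therefore maps $\cW_M$ into $\cW_{M-1}$. By induction and Fubini's theorem, we may substitute \eqref{eq:peano} into each factor of a tensor product of rules and expand.

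We now consider integrands
\begin{equation}\label{eq:g}
g(\xi)=F\Big(m_1+\sum_j\xi_j\varphi_j\Big),\qquad F\in C^\infty(Y),
\end{equation}
where the series converges almost surely in $Y$. From now on $r=\lceil16a\rceil+1$.

\begin{assumption}\label{as:g}
All partial derivatives of $g$ are integrable. For every multi-index $\beta$ with $\max_j\beta_j\le r$,
\[
\bbE|\partial^\beta g|\le L^{|\beta|}(|\beta|!)^\sigma\prod_jj^{-a\beta_j},\qquad|\beta|=\sum_j\beta_j .
\]
Here either $0\le\sigma<a$ and $L>0$ is arbitrary, or $\sigma=a$ and $0<L\le L_0$. The constant $L_0$ is sufficiently small and depends only on $a$.
\end{assumption}

The nodes of $\triangle_\nu$ have infinitely many zero coordinates, so they lie in a null set. The next lemma shows that averaged bounds nevertheless control the values there.

\begin{lemma}\label{lem:diff}
Under Assumption \ref{as:g}, $\bbE[g]=\sum_\nu\triangle_\nu g$ with absolute convergence, and
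\begin{equation}\label{eq:Gamma}
|\triangle_\nu g|\le C\,\pi_\Gamma(\nu)^{-2a},\qquad\Gamma_k=A^k(k!)^{\sigma/a},\quad A=c_aL^{1/a}.
\end{equation}
Here $c_a$ depends only on $a$, and $C$ only on $a,\sigma,L$.
\end{lemma}

\begin{proof}
For $i\ge1$ put $r_i=\min\{2i,r\}$. By Lemma \ref{lem:peano}, $(U_{i+1}-U_i)f$ is the Gaussian integral of $f^{(r_i)}$ against a kernel bounded by
\[
10(2/i)^{(r_i-1)/2}\le Ki^{-8a},
\]
where $K\ge8$ depends only on $a$. Also $|K_{n,2}|\le8n^{-1/2}$. For finite $u\subset\bbN$ define
\[
W(u)=\big(L(2r)^a\big)^{2|u|}(|u|!)^{2\sigma}\prod_{j\in u}j^{-2a},\qquad S=\sum_u(2K)^{|u|}W(u).
\]
Lemma \ref{lem:sym} with $t=2a$ gives $S\le\sum_k(C_aL^2)^k(k!)^{2\sigma-2a}<\infty$.

\emph{Step 1: splitting the derivative bound.} Let $\beta$ have support $\{j_1<\dots<j_k\}$, with $2\le\beta_{j_i}\le r$. Grouping the factors of $|\beta|!$ consecutively shows that $|\beta|!\le\prod_i(ri)^{\beta_{j_i}}$. Thus
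\[
\bbE|\partial^\beta g|\le\prod_{i\le k}x_i^{\beta_{j_i}},\qquad x_i=L(ri)^\sigma j_i^{-a}\le Lr^\sigma i^{\sigma-a}.
\]
The product $C_1=\prod_{i\ge1}\max\{1,Lr^\sigma i^{\sigma-a}\}^r$ is finite if we take $L_0\le r^{-a}$, and $\bbE|\partial^\beta g|\le C_1\prod_ix_i^2$. If the support is a disjoint union $u\cup v$, then $k!\le2^k|u|!\,|v|!$. Therefore
\begin{equation}\label{eq:split}
\bbE|\partial^\beta g|\le C_1W(u)W(v).
\end{equation}

\emph{Step 2: the differences.} Let $u=\supp\nu$, and take $M$ so large that $u\subset\{1,\dots,M\}$. For almost every $\xi_{>M}=(\xi_j)_{j>M}$ we have $g(\cdot,\xi_{>M})\in\cW_M$. Let $Z_M$ be the result of applying the first $M$ factors of $\triangle_\nu$ to this function. For $j\in u$ use the kernels above. For $j\notin u$ substitute $U_1f=U_\infty f-U_\infty(K_{1,2}f'')$. Expand the product, and let $v$ be the set of $j\notin u$ at which the second term is chosen. By \eqref{eq:split},
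\[
\bbE|Z_M|\le\Big(\prod_{j\in u}K\nu_j^{-8a}\Big)\sum_v8^{|v|}C_1W(u)W(v)\le C_1S\,\pi_\Gamma(\nu)^{-2a},
\]
with $c_a=2rK^{1/(2a)}$. Now $Z_M$ is a finite linear combination of values $F(z+\sum_{j>M}\xi_j\varphi_j)$, whose coefficients and points $z$ do not depend on $M$. By continuity of $F$, $Z_M\to\triangle_\nu g$ almost surely. Fatou's lemma gives \eqref{eq:Gamma}. Since $\sum_ii^{-8a}\le2$, we also get $\sum_\nu|\triangle_\nu g|\le C_1S^2$.

\emph{Step 3: the value of the sum.} Sum $\triangle_\nu$ over the $\nu$ that are supported in $\{1,\dots,n\}$ and have all $\nu_j<n$. The result is $V_n=U_n^{\otimes n}\otimes U_1\otimes U_1\otimes\cdots$. For $M\ge n$, apply the first $M$ factors of $V_n$ to $g(\cdot,\xi_{>M})$, and expand by \eqref{eq:peano} with second derivatives. The term without derivatives is $\bbE[g\mid\xi_{>M}]$. It tends to $\bbE[g]$ almost surely, by reverse martingale convergence and the zero--one law. Bounding the other terms by \eqref{eq:split} and using Fatou's lemma as in Step 2, we find
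\[
|V_ng-\bbE[g]|\le C_1\sum_{v\ne\emptyset}8^{|v|}W(v)\,n^{-|v\cap\{1,\dots,n\}|/2}.
\]
The right side tends to zero as $n\to\infty$, by dominated convergence.
\end{proof}

\begin{proposition}\label{prop:upper}
Let Assumption \ref{as:g} hold, and put $\theta=a/(2a-\sigma)$.
\begin{enumerate}
\item[(a)] With $\Gamma$ and $A$ from \eqref{eq:Gamma}, for all $N\ge N_0$,
\[
|\bbE[g]-\cQ_{\Lambda_N^\Gamma}g|\le CN^{1-2a}\exp\big(4a(56A\log N)^\theta\big).
\]
\item[(b)] If $\sigma<a$, then $|\bbE[g]-\cQ_{\Lambda_N^*}g|\le C_sN^{-s}$ for all $N\ge1$ and all $s<2a-1$.
\end{enumerate}
The constants depend on $g$ only through $a,\sigma,L$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:diff}, the error of $\cQ_\Lambda$ is at most $C\sum_{\nu\notin\Lambda}\pi_\Gamma(\nu)^{-2a}$.

(a) Put $\delta=1-\sigma/a$, $\ell=(56A\log N)^\theta$ and $\eps=\ell/\log N$. If $\sigma<a$ then $\eps\to0$, and if $\sigma=a$ then $\eps=56A$. So Lemma \ref{lem:tail} applies for large $N$ and small $L_0$. Since $1/\theta=1+\delta$, we have $56A/\eps=\ell^\delta$. Hence $G=\sum_k2^{-k}(\ell^k/k!)^\delta\le2e^\ell$, while $N^\eps=e^\ell$.

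(b) We have $A^k(k!)^{\sigma/a}\le C\Gamma_k^*$, so \eqref{eq:Gamma} also holds with $\Gamma^*$. For $\Gamma^*$ the sum $G$ is finite for every $\eps>0$. Apply Lemma \ref{lem:tail} with $\eps$ small.
\end{proof}

\subsection{Sharp dimension-independent rates}

We return to $a=\alpha/d$ and the parametrization \eqref{eq:KL}, and we write $\cQ_\Lambda(Q)$ for the quadrature applied to $Q(m(\xi))$. Fix $1\le p<\infty$, $\sigma\ge0$ and $R>0$. For $Q\in C^\infty(X)$ define
\begin{align*}
\|Q\|_{\rm eig}&=\sup_{k\ge0}\ \sup_{j_1,\dots,j_k}\frac{\|D^kQ(\cdot)(\psi_{j_1},\dots,\psi_{j_k})\|_{L^p(\mu_1)}}{R^k(k!)^\sigma},\\
\|Q\|_{\rm op}&=\sup_{k\ge0}\frac{\big\|\,\|D^kQ\|_X\big\|_{L^p(\mu_1)}}{R^k(k!)^{\sigma+1/2}}.
\end{align*}
The hypothesis of the main theorem of \cite{CVG} is $\|Q\|_{\rm eig}<\infty$ with $(p,\sigma,R)=(2,1/2,1)$. The extra $1/2$ in the second norm comes from the following coefficient inequality, which is of a type studied by Harris \cite{Harris}. We write $\psi^\beta$ for the list in which $\psi_j$ occurs $\beta_j$ times.

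\begin{lemma}\label{lem:harris}
Let $B$ be a bounded symmetric $k$-linear form on $X$. If $|\beta|=k$ and $\max_j\beta_j\le r$, then $|B(\psi^\beta)|\le(3er)^{k/2}(k!)^{-1/2}\|B\|_X$.
\end{lemma}

\begin{proof}
Let $P(\xi)=B(z,\dots,z)$ with $z=\sum_{j\in\supp\beta}\xi_j\psi_j$, a sum of $n\le k$ terms. Gaussian integration by parts gives
\[
k!\,B(\psi^\beta)=\partial^\beta P=\bbE[P\,\mathit{He}_\beta],
\]
where the monic Hermite polynomial $\mathit{He}_\beta$ has second moment $\beta!\le r^k$. Moreover $\bbE\|z\|_X^{2k}=n(n+2)\cdots(n+2k-2)\le(3k)^k\le(3e)^kk!$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Let $\|\cdot\|$ be either of the two norms. Let $e_N$ be the infimum of the worst-case error for $\bbE^{\mu_1}[Q]$ on $\{\|Q\|\le1\}$, taken over all deterministic algorithms that use at most $N$ values of $Q$. The algorithms may be nonlinear and may choose their points in $X$ adaptively. The algorithm that always returns zero has error $1$.

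\begin{theorem}\label{thm:main}
Let Assumption \ref{as:prior} hold, with $a=\alpha/d$. There are positive constants $c_1,c_2,c_3,R_0,R_1$, depending only on $a,p,b_-,b_+$, such that the following hold for both norms.
\begin{enumerate}
\item[(i)] If $\sigma<a$, then for all $N\ge1$,
\[
|\bbE^{\mu_1}[Q]-\cQ_{\Lambda_N^*}(Q)|\le C_s\|Q\|\,N^{-s},\qquad\forall\,s<\frac{2\alpha}d-1,
\]
with $C_s$ independent of $N$ and $Q$.
\item[(ii)] Let $\sigma<a$, or let $\sigma=a$ and $R\le R_0$. Put $\ell_N=(R^{1/a}\log N)^{a/(2a-\sigma)}$ and $\Gamma_k=(c_3R^{1/a})^k(k!)^{\sigma/a}$. Then for all sufficiently large $N$,
\[
N^{1-2a}e^{c_1\ell_N}\le e_N\le\sup_{\|Q\|\le1}|\bbE^{\mu_1}[Q]-\cQ_{\Lambda^\Gamma_N}(Q)|\le N^{1-2a}e^{c_2\ell_N}.
\]
\item[(iii)] If $\sigma>a$, or if $\sigma=a$ and $R\ge R_1$, then $e_N=1$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\|Q\|\le1$ and $g(\xi)=Q(m(\xi))$. This has the form \eqref{eq:g} with $Y=X$, and
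\[
\partial^\beta g=D^{|\beta|}Q(m(\xi))(\psi^\beta)\prod_j\lambda_j^{\beta_j/2}.
\]
By \eqref{eq:eig}, and by Lemma \ref{lem:harris} for the second norm, the bound in Assumption \ref{as:g} holds with $L=\sqrt{3er}\,b_+R$. We take $R_0$ so small that $R\le R_0$ implies $L\le L_0$. Proposition \ref{prop:upper} gives (i) and the upper bound in (ii), where the constant factor is absorbed because $\ell_N\to\infty$. The lower bound in (ii) and part (iii) are proved in Appendix \ref{app}.
\end{proof}

\begin{remark}
Since $a>1/2$, the class of \cite{CVG} always falls under (i) and (ii). The quadrature thus converges on it for every $\alpha>d/2$, whereas \cite{CVG} needs $\alpha>d$. In the critical case $\sigma=a$ with small $R$, part (ii) says that the optimal exponent falls below $2a-1$ by an amount comparable to $R^{1/a}$.
\end{remark}

\subsection{Rates for the exact posterior}

\begin{theorem}\label{thm:nonlinear}
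Let Assumptions \ref{as:prior} and \ref{as:like} hold, together with one of the following conditions:
\begin{enumerate}
\item[(i)] $Y=X$, $\alpha>(\varsigma-1/2)d$, and the parametrization is \eqref{eq:KL};
\item[(ii)] $\sup_j\|\psi_j\|_Y<\infty$, $\alpha>\varsigma d$, and the parametrization is \eqref{eq:KL};
\item[(iii)] $\alpha>\varsigma d$, and the parametrization is \eqref{eq:mixed}, with signs outside the null set of Lemma \ref{lem:mix}.
\end{enumerate}
Then for all sufficiently large $N$,
\[
\Big|\bbE^{\mu^y}[Q]-\frac{\cQ_{\Lambda_N^*}(Qw)}{\cQ_{\Lambda_N^*}(w)}\Big|\le C_sN^{-s},\qquad\forall\,s<\frac{2\alpha}d-1 .
\]
The approximation evaluates $\Phi$ and $Q$ at no more than $N$ points.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:weight}(a), $\mu_1(Y)=1$, so both parametrizations converge almost surely in $Y$. Let $g$ be $w$ or $Qw$, composed with the parametrization. By Lemma \ref{lem:weight}(b), a positive multiple of $g$ satisfies Assumption \ref{as:g}, as follows.

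In case (i), use \eqref{eq:eig} and Lemma \ref{lem:harris}, and take $\sigma=\varsigma-1/2<a$. In case (ii), use \eqref{eq:eig} and take $\sigma=\varsigma<a$. In case (iii), use Lemma \ref{lem:mix}, take $\sigma=\varsigma$, and replace $a$ by any $\bar a\in(\varsigma,a)$. This replacement does not change the sets $\Lambda_N^*$.

By Proposition \ref{prop:upper}(b), the numerator and the denominator tend to $\bbE^{\mu_1}[Qw]$ and $\bbE^{\mu_1}[w]>0$ at every rate $s<2a-1$. Lemma \ref{lem:weight}(a) identifies the limit of the quotient.
\end{proof}

\section{Model Problems}\label{sec:models}

We verify Assumption \ref{as:like} for three nonlinear problems with $X=L^2(D)$. In each of them $\cG$ and $Q$ are bounded linear functionals of the state $u$, and the MAP point is assumed to satisfy A.2.

Suppose that $u$ extends to a bounded holomorphic map on a tube $\{\|\operatorname{Im}m\|_Y<\delta\}$. Then so do $\Phi$, $e^{-\Phi}$ and $Qe^{-\Phi}$, and Cauchy's formula gives B.2 with $\varsigma=1$. Lemma \ref{lem:weight}(c) also applies. For instance, if $y=\cG(m_0)$, then $m_1=m_0$ and $H=D\cG(m_0)^*\Sigma^{-1}D\cG(m_0)$. So if $D\cG(m_0)\neq0$, then for any $p>1$ we have $w\notin L^p(\mu_1)$ once the noise is small enough.

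\subsection{Darcy flow in one dimension}

The nonlinear test problem of \cite{CVG} is $-(e^mu')'=0$ on $(0,1)$, with $u(0)=1$, $u(1)=0$ and $Q=u(1/2)$. Take $Y=C[0,1]$. The solution is
\[
u(x)=\int_x^1e^{-m}\Big/\int_0^1e^{-m}.
\]
It is holomorphic in $m$ and bounded by $2$ for $\|\operatorname{Im}m\|_\infty<\pi/3$.

The prior is built from a regular Sturm--Liouville operator $\cA$ with smooth coefficients and Neumann or Dirichlet conditions. By the classical asymptotics, its eigenpairs $(\omega_i,\psi_i^0)$ satisfy $\omega_{i+1}-\omega_i\ge ci$, $\|\psi_i^0\|_\infty\le C$ and $\|(\psi_i^0)'\|_\infty\le Ci$. Kolmogorov's continuity criterion then gives B.1.

For $\alpha\ge1$ the eigenfunctions of $\cC_1$ are uniformly bounded as well. To see this, let $\cC_1\psi=\lambda\psi$, where $\psi=\sum_ic_i\psi_i^0$ has norm one in $X$. The series converges in $E$, and hence in $Y$. Testing the eigenvalue equation with $\psi_i^0$ gives
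\[
(\lambda^{-1}-\omega_i^\alpha)c_i=H(\psi,\psi_i^0).
\]
Let $\omega_l^\alpha$ be closest to $\lambda^{-1}$. Then $|\lambda^{-1}-\omega_i^\alpha|\ge\frac12|\omega_l^\alpha-\omega_i^\alpha|\ge c(i-l)^2$. For every $n\ge1$ we obtain
\[
\|\psi\|_\infty\le C\sum_i|c_i|\le C(2n+1)+C'\|\psi\|_\infty\sum_{|i-l|>n}(i-l)^{-2}.
\]
The last term is absorbed by the left side for a large $n$ that does not depend on $\lambda$.

Theorem \ref{thm:nonlinear}(ii) therefore applies. For every $\alpha>1$ and every noise level, the parametrization of \cite{CVG} with the sets $\Lambda_N^*$ gives all rates $s<2\alpha-1$.

\subsection{Diffusion in several dimensions}

Let $D$ be bounded and smooth, and let $\cA$ be a positive second order elliptic operator with smooth coefficients and Dirichlet or Neumann conditions. For $t>d/2$ the domain of $\cA^{t/2}$ embeds in a H\"older space, so Kolmogorov's criterion gives B.1 for $Y=C(\bar D)$. Consider
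\[
-\operatorname{div}\big((\kappa_0+e^m)\nabla u\big)=f,\qquad u\in H_0^1(D),
\]
with $\kappa_0>0$ and $f\in H^{-1}(D)$. For $\|\operatorname{Im}m\|_\infty<\pi/2$ the coefficient has real part at least $\kappa_0$. By the Lax--Milgram lemma, $u$ is bounded and holomorphic on this tube. Theorem \ref{thm:nonlinear}(iii) gives all rates $s<2\alpha/d-1$ for every $\alpha>d$.

\subsection{An absorption coefficient}

Consider $-u''+m^2u=f$ with $u\in H_0^1(0,1)$ and $f\in L^2(0,1)$, and take $Y=X$. The associated form is a continuous polynomial in $m\in L^2$. Since $\|u\|_\infty\le\|u'\|_{L^2}$, its real part is at least $(1-\|\operatorname{Im}m\|_{L^2}^2)\|u'\|_{L^2}^2$. So $u$ is bounded and holomorphic for $\|\operatorname{Im}m\|_{L^2}<1/2$. Theorem \ref{thm:nonlinear}(i) gives all rates $s<2\alpha-1$ in the whole range $\alpha>1/2$.

\section{Conclusions}\label{sec:concl}

Hessian-based sparse quadrature attains the optimal exponent $2\alpha/d-1$ under $L^1$ bounds on the derivatives, up to sharp thresholds on their growth. The passage from $L^2$ to $L^1$ is what allows the theory to reach the exact posterior of nonlinear problems with informative data.

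Several cases remain open. Theorem \ref{thm:main} does not treat $\sigma=a$ with $R_0<R<R_1$. On $C(\bar D)$, Theorem \ref{thm:nonlinear} needs $\alpha>d$, which just excludes the value $\alpha=d=1$ of the nonlinear experiment in \cite{CVG}. We have not verified B.2 for the purely lognormal coefficient when $d\ge2$. Finally, our constants depend on the noise level, and our index sets are chosen a priori, so we make no claim about the greedy a posteriori construction.

\appendix
\section{Proofs of the lower bounds}\label{app}

Fix an algorithm, and let $m^{(1)},\dots,m^{(N)}$ be distinct points that include all those it uses for the integrand zero. If $Q\ne0$ vanishes at these points, the algorithm gives the same answer for $Q/\|Q\|$ and $-Q/\|Q\|$. Its worst-case error is then at least $|\bbE^{\mu_1}[Q]|/\|Q\|$.

We construct such $Q$ as functions of finitely many of the coordinates $x_j=\langle m-m_1,\psi_j\rangle$. Under $\mu_1$ these are independent, with laws $\cN(0,\lambda_j)$. We write $x^{(i)}$ for the coordinates of $m^{(i)}$.

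\begin{lemma}\label{lem:entire}
Let $Q=f(x_1,\dots,x_n)$, where $f$ is entire and real on $\bbR^n$. Suppose that
\[
|f(x+z)|\le\Pi(x)\prod_j\cosh(\Omega|z_j|),\qquad x\in\bbR^n,\ z\in\mathbb C^n .
\]
If $0<e\Omega\le R\tau^\sigma$ with $\tau>0$, then both norms of $Q$ are at most $e^{\sigma\tau}\|\Pi\|_{L^p(\mu_1)}$.
\end{lemma}

\begin{proof}
Let $|\beta|=k\ge1$. Cauchy's formula with radii $\beta_j/\Omega$, together with $\cosh t\le e^t$, gives $|\partial^\beta f|\le(e\Omega)^k\Pi$.

For a real unit vector $v$, Cauchy's formula with radius $\sqrt k/\Omega$, together with $\cosh t\le e^{t^2/2}$, gives
\[
|D^kf(v,\dots,v)|\le k!\,(e/k)^{k/2}\Omega^k\Pi\le\sqrt{k!}\,(e\Omega)^k\Pi .
\]
By Banach's theorem \cite{Banach}, the norm of a symmetric multilinear form on a Hilbert space equals its supremum on the diagonal of the unit ball. Finally, $(e\Omega/R)^k(k!)^{-\sigma}\le(\tau^k/k!)^\sigma\le e^{\sigma\tau}$ for all $k\ge0$.
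\end{proof}

\begin{lemma}\label{lem:family}
If $1\le k\le\frac12\log N$, there is a family $\cU$ of at least $2N$ subsets of $\bbN$, each with $k$ elements, such that
\[
\prod_{j\in u}j\le N\log N\,\Big(\frac{16k^2}{\log N}\Big)^k,\qquad u\in\cU .
\]
\end{lemma}

\begin{proof}
Fix $n\ge0$, and let $l_1,\dots,l_k\ge0$ be integers with sum $n$. Choose distinct integers $j_i\in[2k2^{l_i},4k2^{l_i})$ one after another. There are at least $k2^{l_i}$ choices for $j_i$, and $\prod_ij_i\le(4k)^k2^n$. Different vectors $(l_i)$ give different tuples, and each set comes from at most $k!\le k^k$ tuples. We thus obtain at least $M_n=2^n\binom{n+k-1}{k-1}$ sets.

Take the least $n$ with $M_n\ge2N$. Then $n\ge1$, and $M_n\le4kN$ because $M_n/M_{n-1}\le2k$. From $M_n\le2^{2n+k}$ we get $n\ge\frac14\log N$. Since $\binom{n+k-1}{k-1}\ge(n/k)^{k-1}$, it follows that
\[
2^n\le4kN(4k/\log N)^{k-1}=N\log N\,(4k/\log N)^k.\qedhere
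\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(ii)]
Let the integer $k$ satisfy
\begin{equation}\label{eq:k}
1\le k\le\tfrac12\log N,\qquad Rk^\sigma\le k^a .
\end{equation}
Take $\cU$ from Lemma \ref{lem:family}, and put $\phi(x)=(\prod_{j\in u}x_j)_{u\in\cU}$. Let $P$ be the orthogonal projection of $\bbR^{\cU}$ onto the orthogonal complement of $\phi(x^{(1)}),\dots,\phi(x^{(N)})$. Its rank is at least $N$. Define
\[
Q=f(x)=(\Omega/2)^{2k}\,\phi(x)^\top P\phi(x),\qquad\Omega=Rk^\sigma/e .
\]
This function vanishes at the nodes. With products over the coordinates that occur in $\cU$,
\[
|f(x+z)|\le\prod_j\Big(1+\frac{\Omega^2|x_j+z_j|^2}4\Big)\le\Pi(x)\prod_j\cosh(\Omega|z_j|),\qquad\Pi(x)=\prod_j\Big(1+\frac{\Omega^2x_j^2}2\Big).
\]
By independence, \eqref{eq:eig}, Lemma \ref{lem:sym} and \eqref{eq:k},
\[
\|\Pi\|_{L^p(\mu_1)}\le\prod_j(1+C\Omega^2j^{-2a})\le e^{C'\Omega^{1/a}}\le e^{C'k}.
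\]
Lemma \ref{lem:entire} with $\tau=k$ gives $\|Q\|\le e^{(a+C')k}$.

The matrix $\bbE[\phi\phi^\top]$ is diagonal, with entries $\prod_{j\in u}\lambda_j$. Hence $\bbE^{\mu_1}[Q]\ge(\Omega/2)^{2k}N\min_{u\in\cU}\prod_{j\in u}\lambda_j$. By \eqref{eq:eig} and Lemma \ref{lem:family},
\[
\frac{\bbE^{\mu_1}[Q]}{\|Q\|}\ge\frac{N^{1-2a}}{(\log N)^{2a}}\Big(\frac{cR^{1/a}\log N}{k^{2-\sigma/a}}\Big)^{2ak},
\]
where $c\in(0,1]$ depends only on $a,p,b_\pm$.

Choose $k=\lfloor c\,\ell_N/e\rfloor$. Since $2-\sigma/a\ge1$ and $\ell_N^{2-\sigma/a}=R^{1/a}\log N$, the expression in the large parentheses is at least $e$. Condition \eqref{eq:k} holds for large $N$ if $\sigma<a$, and also if $\sigma=a$ and $R_0$ is small. As $\log\log N=o(\ell_N)$, the lower bound follows with $c_1=ac/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
By continuity and periodicity, $\varrho_0=\sup_t(\bbE|\cos(\xi_1-t)|^p)^{1/p}<1$. Choose $K\ge1$ with $\varrho=\varrho_0+1/K<1$. For real $t$ and complex $z$,
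\[
|\cos(t+z)|\le|\cos t|\cosh|z|+\sinh|z|\le\big(|\cos t|+1/K\big)\cosh(K|z|).
\]
Choose $J$ such that the first $J$ coordinates separate the nodes. Let $P_i$ be polynomials in these coordinates with $P_i(x^{(l)})=\delta_{il}$. For $n>J$ put
\[
f_i(x)=P_i(x)\prod_{J<j\le n}\cos\frac{x_j-x_j^{(i)}}{\sqrt{\lambda_j}},\qquad Q=1-\sum_{i=1}^Nf_i .
\]
Then $Q$ vanishes at the nodes.

We have $|P_i(x+z)|\le C(1+|x|)^C\prod_{j\le J}\cosh|z_j|$, where $|x|$ involves only the first $J$ coordinates. So for large $n$, the function $f_i$ satisfies the hypothesis of Lemma \ref{lem:entire} with $\Omega=Kn^a/b_-$ and $\|\Pi\|_{L^p(\mu_1)}\le C\varrho^{n}$. The constant $C$ depends on the nodes but not on $n$. Taking $\tau=(e\Omega/R)^{1/\sigma}$ gives
\[
\|f_i\|\le C\varrho^n\exp\Big(\sigma\Big(\frac{eK}{b_-R}\Big)^{1/\sigma}n^{a/\sigma}\Big).
\]
This tends to zero as $n\to\infty$ if $\sigma>a$. It also does if $\sigma=a$ and $R\ge R_1$, where $R_1$ is chosen so that $a(eK/(b_-R_1))^{1/a}<\log(1/\varrho)$. In both cases $\|Q-1\|\to0$, and so $\bbE^{\mu_1}[Q]/\|Q\|\to1$.
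\end{proof}

\end{document}
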